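# Spending Group Privacy on Individuals: Discarding $m$ Records Divides the Rényi Loss by $m$, at One Third of the Order

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Subsampling amplifies privacy, but the known bounds give a large gain only when most of the data is discarded. We ask whether much less can be discarded when the underlying mechanism already protects groups of $m$ records. We show that every mechanism satisfying $(m,\beta,\tau)$-Rényi group privacy with $\tau\le 1$ has a data-dependent sampler that discards at most $m$ records and reduces the individual Rényi loss at order $\alpha$ to $O(\tau/m)$, provided that $\beta\ge 3\alpha-1$. The bound does not depend on the dataset size, the record domain, or the output space, and the rate $\tau/m$ is optimal.

The tripling of the order is necessary. For $\alpha\ge2$ and $\beta\le 3\alpha-2$, there are mechanisms on which every such sampler misses the rate $\tau/m$ by a power of $m$. For $\beta=\alpha$, no amplification is possible in the worst case. Hence, for integer orders, $m$-fold amplification holds if and only if $\beta\ge3\alpha-1$. The results are information-theoretic, and we do not give an efficient sampler.

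## 1 INTRODUCTION

Differential privacy (DP) limits the influence of one record on a released result, and group privacy limits the joint influence of $m$ records. Jiang, Luo, Yang, and Xiao [8] argue that group privacy deserves a direct analysis. They study a subsampled mechanism $\mathcal A\circ\mathrm{Subsample}$, in which each record is kept independently with probability $q$, and bound its Rényi group privacy (RGP) in terms of the RGP of $\mathcal A$. They leave data-dependent sampling for future work.

In this paper, we treat the group privacy of $\mathcal A$ as a resource. Suppose that any $m$ records together incur a privacy loss of at most $\tau$. One would like each record to incur only its share, $\tau/m$. This is not automatic. For instance, randomized response on an arbitrary predicate [8, Section 4.4] protects groups of every size, yet a single record may decide the predicate. We therefore ask: *can subsampling alone spread the loss of a group over its members, while keeping almost all of the data?*

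Standard subsampling cannot. Its amplification factor is at best of order $q^2$ in the worst case [19, 21], so reaching $\tau/m$ requires discarding all but an $O(m^{-1/2})$ fraction of the records.

**Main observation.** Consider a random walk of $m$ steps through neighboring datasets. The records that are present throughout the walk form a subset of every visited dataset, and this subset misses at most $m$ records of each. All datasets on the walk can therefore use it as their sample. Group privacy limits how much the output on this sample reveals about the whole walk, and a martingale argument divides this amount among the $m$ steps. Convex duality then turns this statement about an average step into one about every pair of neighbors.

**Our contributions.** Let $\mathcal A$ protect groups of size $m$ with loss $\tau\le1$ at Rényi order $\beta$, and fix a target order $\alpha\ge2$. For large $m$, the best individual loss that can be guaranteed by discarding at most $m$ records is as follows, where $c>0$ depends only on $\alpha$.

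| Order of the group guarantee | Optimal worst-case loss at order $\alpha$ |
|---|---|
| $\beta=\alpha$ | exactly $\tau$ |
| $\alpha<\beta\le3\alpha-2$ | between $\tau m^{-1+c}$ and $O\big(\tau m^{-3(\beta-\alpha)/(2\beta-1)}\big)$ |
| $\beta\ge3\alpha-1$ | $\Theta(\tau/m)$ |

For $\beta=4\alpha$ and any $\tau$, we also obtain the closed-form bound

$$\frac1{\alpha-1}\log\left(1+\frac{e^{(4\alpha-1)\tau}-1}{m}\right).$$

Up to the change of order, this is the bound that [8, Theorem 3.1] gives for one record when only a $1/m$ *fraction* of the data is kept. Our sampler keeps all but $m$ records. To our knowledge, no earlier amplification result for general mechanisms gives more than a constant-factor gain in this regime.

## 2 PRELIMINARIES

### 2.1 Group Privacy

A dataset is a finite set of records from an arbitrary domain. We use a notion of neighbors that covers both the bounded and the unbounded cases of [8].

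**Definition 2.1** ($m$-neighboring datasets). *Let $\mathrm{dist}(D,D')=\max\{|D\setminus D'|,|D'\setminus D|\}$, the number of insertions, deletions, and replacements needed to turn $D$ into $D'$. The datasets are $m$-neighboring if $\mathrm{dist}(D,D')\le m$.*

**Definition 2.2** (Rényi Group Privacy [8, 12]). *For $\alpha>1$, let $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int P^\alpha Q^{1-\alpha}$, where distributions are identified with their densities. A mechanism $\mathcal A$ satisfies $(m,\alpha,\tau)$-RGP if $D_\alpha(\mathcal A(D)\|\mathcal A(D'))\le\tau$ for all $m$-neighboring $D,D'$. The case $m=1$ is called $(\alpha,\tau)$-RDP.*

### 2.2 Properties of Rényi Divergence

Rényi divergence is nondecreasing in $\alpha$, is additive over independent coordinates, and does not increase under post-processing [18]. Define

$$\psi_\alpha(x,y)=x^\alpha y^{1-\alpha}-\alpha x+(\alpha-1)y\ \ge 0,$$

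$$\chi_\alpha(P\|Q)=\int\psi_\alpha(P,Q)=e^{(\alpha-1)D_\alpha(P\|Q)}-1,\qquad J_\alpha(P,Q)=\chi_\alpha(P\|Q)+\chi_\alpha(Q\|P).$$

The function $x^\alpha y^{1-\alpha}$ is jointly convex, and hence so are $\chi_\alpha$ and $J_\alpha$. Direct calculation gives

$$D_\alpha\big(\mathcal N(\mu,\sigma^2\mathbb I)\|\mathcal N(0,\sigma^2\mathbb I)\big)=\frac{\alpha\|\mu\|_2^2}{2\sigma^2},\qquad D_\alpha\big(\mathrm{Poi}(x)\|\mathrm{Poi}(y)\big)=\frac{\psi_\alpha(x,y)}{\alpha-1}.\tag{1}$$

We write $x\lesssim y$ when $x$ is at most $y$ times a constant that depends only on the Rényi orders.

### 2.3 Subsampled Mechanism

**Definition 2.3** ($m$-sampler). *An $m$-sampler assigns to each dataset $D$ a distribution $\mathrm{Sample}(D)$ on the subsets $S\subseteq D$ with $|D\setminus S|\le m$. The subsampled mechanism $\mathcal M=\mathcal A\circ\mathrm{Sample}$ draws $S$ from this distribution and releases $\mathcal A(S)$.*

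The sampler is a public rule that may be designed for $\mathcal A$, and the sample itself stays hidden. Our guarantees account for the dependence of the sampling probabilities on $D$. Any accuracy guarantee that $\mathcal A$ has on all such subsets $S$ passes unchanged to $\mathcal M(D)$.

## 3 MAIN RESULTS

Section 3.1 states the general bound, and Section 3.2 proves it. Sections 3.3 and 3.4 establish the tightness of its rate and of its order.

### 3.1 General Amplification Bound

**Theorem 3.1** (Amplification by discarding $m$ records). *Let $\alpha>1$, $1\le k\le m$, and $\beta\in\{3\alpha-1,\,4\alpha\}$. If $\mathcal A$ satisfies $(m,\beta,\tau)$-RGP, then there is an $m$-sampler such that $\mathcal A\circ\mathrm{Sample}$ satisfies $(k,\alpha,\tau')$-RGP, where*

$$\tau'=\frac1{\alpha-1}\log\left(1+\kappa\,\frac{e^{(\beta-1)\tau}-1}{\lfloor m/k\rfloor}\right).$$

*Here $\kappa=1$ if $\beta=4\alpha$, and $\kappa$ depends only on $\alpha$ if $\beta=3\alpha-1$.*

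By monotonicity in the order, a loss $\tau'\lesssim k\tau/m$ is achievable whenever $\beta\ge3\alpha-1$ and $\tau\le1$.

### 3.2 Proof of the General Bound

Let $n=\lfloor m/k\rfloor$ and $\Delta=e^{(\beta-1)\tau}-1$. Any two datasets are joined by a chain of neighbors, so all outputs of $\mathcal A$ have positive densities with respect to $\mathcal A(\emptyset)$. We find a sampler for which

$$J_\alpha(\mathcal M(D),\mathcal M(D'))\le\kappa\Delta/n\quad\text{for all $k$-neighboring }D,D'.\tag{2}$$

**Reducing to an average.** The $m$-samplers form a product of finite-dimensional simplices, which is compact. The left side of (2) is convex in the sampler, and it is lower semicontinuous by Fatou's lemma. By compactness, it suffices to satisfy (2) on an arbitrary finite set $\mathcal P$ of unordered pairs.

Consider the vectors in $\mathbb R^{\mathcal P}$ that dominate the left sides of (2) for some sampler. They form a closed, convex, upward closed subset of the nonnegative orthant. If the constant vector $\kappa\Delta/n$ is outside this set, it is strictly separated from it by nonnegative weights. A small perturbation makes the weights positive. Hence it suffices to prove the following: for every positive probability vector $\lambda$ on $\mathcal P$, some sampler satisfies (2) *on average* over $\lambda$.

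**Constructing the sampler.** Let $X_0,\dots,X_n$ be the stationary random walk on the graph with edge set $\mathcal P$ and weights $\lambda$. The walk is reversible, and each pair $\{X_s,X_{s+1}\}$ has law $\lambda$. Define

$$S^*=X_0\cap X_1\cap\dots\cap X_n.$$

Each step away from $X_s$, forward or backward, loses at most $k$ records. Thus $|X_s\setminus S^*|\le nk\le m$ for every $s$.

On input $D$ in the graph, the sampler picks $s\in\{0,\dots,n-1\}$ uniformly, draws the walk conditioned on $X_s=D$, and returns $S^*$. On other inputs it returns $D$.

Let $p$, $a$, and $b$ be the densities of $\mathcal A(S^*)$, $\mathcal A(X_0)$, and $\mathcal A(X_n)$, respectively. Put $G_s(D)=\mathbb E[p\mid X_s=D]$ and $u_s=G_s(X_s)$. Reversibility gives $G_0=G_n$, so

$$\mathcal M(D)=\frac1n\sum_{s=0}^{n-1}G_s(D)=\frac1n\sum_{s=0}^{n-1}G_{s+1}(D).$$

Use the first expression for $D$ and the second for $D'$. By joint convexity, the $\lambda$-average of the left side of (2) is at most $\Sigma/n$, where

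$$\Sigma:=\sum_{s=0}^{n-1}\mathbb E\,J_\alpha(u_s,u_{s+1}).$$

It remains to show that $\Sigma\le\kappa\Delta$.

**Two martingales.** Define $F_s=\mathbb E[p\mid X_0,\dots,X_s]$ and $B_s=\mathbb E[p\mid X_s,\dots,X_n]$. Write $\mathbb E_s$ for expectation given $(X_s,X_{s+1})$, and let $w_s=\mathbb E_s\,p$. The Markov property gives

$$\mathbb E_sF_s=u_s,\qquad \mathbb E_sF_{s+1}=w_s=\mathbb E_sB_s,\qquad\mathbb E_sB_{s+1}=u_{s+1}.\tag{3}$$

Let $\widetilde{\mathbb E}$ denote expectation over the walk and an output $\omega\sim\mathcal A(X_0)$, at which all densities are evaluated. That is, $\widetilde{\mathbb E}Z=\mathbb E\int aZ$. Then $L_s=F_s/a$ is a positive martingale with mean one for the filtration $\mathcal F_s=\sigma(\omega,X_0,\dots,X_s)$, and $L_n=p/a$.

The datasets $S^*$, $X_0$, and $X_n$ are pairwise $m$-neighboring. Jensen's inequality and the RGP guarantee therefore give, for $r\in[1-\beta,0]\cup[1,\beta]$,

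$$1\le\widetilde{\mathbb E}L_0^r\le\widetilde{\mathbb E}L_n^r\le1+\Delta,\qquad 1\le\widetilde{\mathbb E}(b/a)^r\le1+\Delta.\tag{4}$$

By time reversal, every estimate for $(F_0,\dots,F_n;a)$ also holds for $(B_n,\dots,B_0;b)$.

**The case $\beta=4\alpha$.** For any densities $u,v,w$, the Cauchy–Schwarz inequality gives

$$\int u^\alpha v^{1-\alpha}\le\left(\int u^{2\alpha}w^{1-2\alpha}\right)^{1/2}\left(\int w^{2\alpha-1}v^{2-2\alpha}\right)^{1/2},$$

which is the weak triangle inequality of [12]. Hence $J_\alpha(u,v)\le\frac12J_{2\alpha}(u,w)+\frac12J_{2\alpha}(w,v)$. By (3) and joint convexity,

$$\Sigma\le\frac12\sum_s\mathbb E\,J_{2\alpha}(F_s,F_{s+1})+\frac12\sum_s\mathbb E\,J_{2\alpha}(B_s,B_{s+1}).$$

The first sum equals

$$\sum_s\widetilde{\mathbb E}\Big[\big|L_{s+1}^{2\alpha}-L_s^{2\alpha}\big|\cdot\big|L_{s+1}^{1-2\alpha}-L_s^{1-2\alpha}\big|\Big].$$

Both $L_s^{2\alpha}$ and $L_s^{1-2\alpha}$ are nonnegative submartingales. Any such process $Z_s$ satisfies $\widetilde{\mathbb E}(Z_{s+1}-Z_s)^2\le\widetilde{\mathbb E}Z_{s+1}^2-\widetilde{\mathbb E}Z_s^2$. By Cauchy–Schwarz and (4), the first sum is at most $\Delta$. The same holds for the second, so $\Sigma\le\Delta$.

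**The case $\beta=3\alpha-1$.** The preceding argument passes from $u_s$ to $u_{s+1}$ in four comparisons, through $a$, $w_s$, and $b$. We now save one by comparing $a$ with $b$ directly. Let $\gamma=\beta/2$, so that $\gamma>\alpha$, and define

$$\begin{aligned}
H_s&=\big(\sqrt{F_s}-\sqrt{F_{s+1}}\big)^2+\big(\sqrt{B_s}-\sqrt{B_{s+1}}\big)^2,\\
R_s&=\mathbf 1\{B_s\ge2B_{s+1}\}\;B_s\left[(B_s/b)^{\beta-1}+(b/B_{s+1})^\beta\right],\\
T_s&=(F_s-2F_{s+1})_+^{\gamma}\,\min(p,b)^{1-\gamma}.
\end{aligned}$$

These terms pay for small changes, for upward jumps of the backward martingale, and for downward jumps of the forward martingale, respectively.

**Lemma 3.1.** *At every output point, $\psi_\alpha(u_s,u_{s+1})\lesssim\mathbb E_s[H_s+R_s+T_s]$.*

PROOF. Write $u=u_s$, $v=u_{s+1}$, and $w=w_s$.

*Case 1: $u\le16v$.* On this range $\psi_\alpha(u,v)\lesssim(\sqrt u-\sqrt v)^2$. By (3) and the joint convexity of $(\sqrt x-\sqrt y)^2$,

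$$(\sqrt u-\sqrt v)^2\le2(\sqrt u-\sqrt w)^2+2(\sqrt w-\sqrt v)^2\le2\,\mathbb E_sH_s.$$

In the other two cases, we use $\psi_\alpha(u,v)\le u^\alpha v^{1-\alpha}$.

*Case 2: $u>16v$ and $w\ge u/4$.* Here $\mathbb E_s(B_s-2B_{s+1})_+\ge w-2v\ge u/8$. By joint convexity,

$$(u/8)^\alpha v^{1-\alpha}\le\mathbb E_s\left[(B_s-2B_{s+1})_+^\alpha\,B_{s+1}^{1-\alpha}\right].$$

The integrand vanishes unless $B_s\ge2B_{s+1}$. On that event it is at most $B_s\max(B_s/b,\,b/B_{s+1})^{2\alpha-2}$, and the maximum is at least one. Since $2\alpha-2\le\beta-1$, the integrand is at most $R_s$.

*Case 3: $u>16v$ and $w<u/4$.* Let $\mathcal G=\sigma(X_s,\dots,X_n)$ and $t=\min(B_s,b)$. The Markov property and (3) give

$$\mathbb E[(F_s-2F_{s+1})_+\mid\mathcal G]\ge u-2w\ge u/2.$$

Also $\mathbb E[\min(p,b)\mid\mathcal G]\le t$. By joint convexity,

$$\mathbb E[T_s\mid\mathcal G]\ge(u/2)^\gamma\,t^{1-\gamma}.\tag{5}$$

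By Markov's inequality, the $\mathcal G$-measurable event $\{B_{s+1}\le2v\}$ has probability at least $1/2$ given $(X_s,X_{s+1})$. It thus suffices to show that $R_s+\mathbb E[T_s\mid\mathcal G]\gtrsim u^\alpha v^{1-\alpha}$ on this event.

If $t\le4v$, this follows from (5), because $u\ge v$ and $\gamma\ge\alpha$. If $t>4v$, then $B_s\ge2B_{s+1}$, and so $R_s\ge t^{\beta+1}(2v)^{-\beta}$. Since $\beta=3\alpha-1$, we have the identity

$$u^\alpha v^{1-\alpha}=\big(u^\gamma t^{1-\gamma}\big)^{2\alpha/\beta}\big(t^{\beta+1}v^{-\beta}\big)^{(\alpha-1)/\beta},$$

in which the two outer exponents sum to one. The weighted AM–GM inequality completes the proof. □

**Lemma 3.2.** $\sum_s\mathbb E\int(H_s+R_s+T_s)\lesssim\Delta$.

PROOF. For a convex function $\phi$, let $\mathrm{Br}_\phi(y,x)=\phi(y)-\phi(x)-\phi'(x)(y-x)\ge0$. The martingale property gives

$$\widetilde{\mathbb E}\Big[\sum_{s\ge j}\mathrm{Br}_\phi(L_{s+1},L_s)\,\Big|\,\mathcal F_j\Big]=\widetilde{\mathbb E}[\phi(L_n)\mid\mathcal F_j]-\phi(L_j).\tag{6}$$

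*The terms $H_s$ and $R_s$.* Take $\phi(x)=x^\beta+x^{1-\beta}$. By (4) and (6), the expected sum of the terms $\mathrm{Br}_\phi$ is at most $2\Delta$, for either martingale. Since $\phi''(x)\ge1/x$,

$$\mathrm{Br}_\phi(y,x)\ge y\log(y/x)-y+x\ge(\sqrt y-\sqrt x)^2.$$

This bounds the sum of the $H_s$.

Next suppose that $y\ge2x$, and recall that $\beta>2$. The part $x^\beta$ of $\phi$ contributes at least $(y-x)^\beta\ge(y/2)^\beta$ to $\mathrm{Br}_\phi(y,x)$. The other part contributes $x^{1-\beta}g(y/x)$, where $g(r)=r^{1-\beta}-1+(\beta-1)(r-1)$. The function $g$ is convex with $g(1)=0$ and $g(2)\ge1/2$, so $g(r)\ge r/4$ for $r\ge2$. Hence

$$y\,(y^{\beta-1}+x^{-\beta})\lesssim\mathrm{Br}_\phi(y,x).$$

Taking $y=B_s/b$ and $x=B_{s+1}/b$ bounds the sum of the $R_s$.

*The terms $T_s$.* Put $\xi_s=(L_s-2L_{s+1})_+^\gamma$, $\Xi=\sum_s\xi_s$, and $Z=\max(a/p,a/b)^{\gamma-1}$. Then $\sum_s\mathbb E\int T_s=\widetilde{\mathbb E}[\Xi Z]$.

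If a random variable $Y$ has mean at least one, then $\widetilde{\mathbb E}(Y-1)^2\le\widetilde{\mathbb E}Y^2-1$. Applying this to $L_n^\gamma$, $(a/p)^{\gamma-1}$, and $(a/b)^{\gamma-1}$, and using (4), we obtain

$$\widetilde{\mathbb E}(L_n^\gamma-1)^2\le\Delta,\qquad\widetilde{\mathbb E}(Z-1)^2\le2\Delta.\tag{7}$$

For $\phi(x)=x^r$ with $r>1$ and for $y\le x/2$, we have $\mathrm{Br}_\phi(y,x)\ge(2^{-r}-1+r/2)\,x^r$, and the constant is positive. Applying (6) with $r=\gamma$ and with $r=\beta$ yields

$$\widetilde{\mathbb E}\,\Xi\lesssim\Delta,\qquad\sum_s\widetilde{\mathbb E}\,\xi_s^2\lesssim\Delta,\qquad\widetilde{\mathbb E}\Big[\sum_{j>s}\xi_j\,\Big|\,\mathcal F_{s+1}\Big]\lesssim\widetilde{\mathbb E}[L_n^\gamma\mid\mathcal F_{s+1}].$$

In particular, $\widetilde{\mathbb E}\,\Xi^2$ is finite. Since $\xi_s$ is $\mathcal F_{s+1}$-measurable, expanding the square and using (7) gives

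$$\widetilde{\mathbb E}\,\Xi^2\lesssim\Delta+\widetilde{\mathbb E}[\Xi L_n^\gamma]\le\Delta+\widetilde{\mathbb E}\,\Xi+\big(\Delta\,\widetilde{\mathbb E}\,\Xi^2\big)^{1/2}.$$

Therefore $\widetilde{\mathbb E}\,\Xi^2\lesssim\Delta$. By (7) again,

$$\widetilde{\mathbb E}[\Xi Z]\le\widetilde{\mathbb E}\,\Xi+\big(2\Delta\,\widetilde{\mathbb E}\,\Xi^2\big)^{1/2}\lesssim\Delta.\qquad□$$

By time reversal, $\Sigma=2\sum_s\mathbb E\int\psi_\alpha(u_s,u_{s+1})$. Lemmas 3.1 and 3.2 give $\Sigma\lesssim\Delta$, which completes the proof of Theorem 3.1.

### 3.3 Tightness of the Rate

The next theorem shows that the factor $k/m$ cannot be improved, and that the sampler must be adapted to $\mathcal A$.

**Theorem 3.2.** *Let $\alpha,\beta>1$, $\tau>0$, and $1\le k\le m$.*

1. *There is an $(m,\beta,\tau)$-RGP mechanism for which no $m$-sampler yields $(k,\alpha,\tau')$-RGP with $\tau'<\alpha k\tau/(8\beta m)$.*
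2. *Fix any subsampling procedure that keeps some record of some dataset with probability $q$. There is an $(m,\beta,\tau)$-RGP mechanism for which this procedure does not yield $(\alpha,\tau')$-RDP with $\tau'<\alpha q^2\tau/\beta$.*

PROOF. See Appendix A.1. □

**Remark.** For large $\tau$, only an additive gain is possible. On a domain of $2m$ records, let $\mathcal A$ release a uniformly random record $i$ and its membership bit, flipped with probability $1/(1+e^\tau)$. This satisfies $(m,\beta,\tau)$-RGP for every $\beta$. On the full dataset, any $m$-sampler keeps some record $i$ with probability at least $1/2$. The output $(i,1)$ then has probability at least $1/(4m)$, against $1/(2m(1+e^\tau))$ once $i$ is removed. The loss at order $\alpha$ is thus at least $\tau-\log2-\frac{\log(4m)}{\alpha-1}$.

### 3.4 Tightness of the Order

**Theorem 3.3** (Order $3\alpha-2$ does not suffice). *For every $\alpha\ge2$, there are $c>0$ and $m_0$ such that the following holds for all $m\ge m_0$ and $\tau\in(0,1]$. There is an $(m,3\alpha-2,\tau)$-RGP mechanism for which no $m$-sampler yields $(\alpha,\tau m^{-1+c})$-RDP.*

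The construction assigns each record one of four levels. Between $m$-neighboring datasets, many records may move by one level, but at most two move further. We show that a good sampler must nevertheless make some record move by three levels between two adjacent datasets.

**The datasets.** Let $\Gamma=(V,E)$ be a finite connected bipartite graph of girth greater than $5m$, with left degrees $d_1\ge3$ and right degrees $d_2\ge3$. Such graphs exist for all degrees and girth bounds [7].

Fix a vertex $o$. For $v\in V$, let $\mathcal Z_v\subseteq\mathbb F_2^E$ consist of the edge sets whose odd-degree vertices are exactly $\{v\}\triangle\{o\}$. We call $z\in\mathcal Z_v$ a *codeword at $v$*. For an edge $e=xy$, flipping the bit $z_e$ is a bijection from $\mathcal Z_x$ to $\mathcal Z_y$. Any $5m$ edges form a forest, which implies:

> (P) If codewords at $v$ and $v'$ differ on at most $5m$ edges, then those edges form a path from $v$ to $v'$. The path is empty if $v=v'$.

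The record domain is $E\times\{0,1\}$, and a codeword $z$ defines the dataset $D_z=\{(e,z_e):e\in E\}$.

Call a dataset $S$ *active* if $S\subseteq D_z$ and $|D_z\setminus S|\le m$ for some codeword $z$, say at $v$. Let $I(S)$ be the set of edges with no record in $S$, and let $U(S)$ be the vertex set of the component of $v$ in $(V,I(S))$. By (P), $U(S)$ does not depend on the choice of $z$. Moreover, $|U(S)|\le m+1$. For inactive $S$, put $U(S)=\emptyset$.

We also give every dataset $S$ a *center* $\hat S$:

- If $S$ is active, $\hat S$ is some $D_z$ containing $S$.
- If $S$ is inactive but within distance $2m$ of some $D_z$, then $\hat S$ is one such $D_z$.
- Otherwise, $\hat S=S$.

The *level* $\ell_i(S)$ of a record $i$ on the edge $xy$, with left endpoint $x$, is

$$\ell_i(S)=\begin{cases}3&\text{if }i\in\hat S,\ x\in U(S),\ y\notin U(S),\\2&\text{for all other }i\in\hat S,\\0&\text{if }i\notin\hat S,\ y\in U(S),\ x\notin U(S),\\1&\text{for all other }i\notin\hat S.\end{cases}$$

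**Lemma 3.3.** *Let $S$ and $S'$ be $m$-neighboring. The numbers of records whose two levels are $\{2,3\}$, $\{1,2\}$, and $\{0,1\}$ are at most $2(m+1)d_1$, $10m$, and $2(m+1)d_2$, respectively. At most one record has $\ell_i(S)\in\{0,3\}$ and $|\ell_i(S)-\ell_i(S')|\ge2$. Consequently, at most two records change by two or more levels.*

PROOF. A record has level $0$ or $3$ only if its edge has exactly one endpoint in $U$, and each such edge carries one record of this kind. This gives the first and third counts. The second follows from $\mathrm{dist}(\hat S,\hat S')\le5m$.

Suppose that $\ell_i(S)\in\{0,3\}$ and that the level changes by at least two. Then $S$ is active and $i\in\hat S\triangle\hat S'$. Since $S'$ is within distance $2m$ of $\hat S$, both centers come from codewords, and they are at distance at most $4m$. By (P), they differ along a path that starts in $U(S)$. This path and $I(S)$ together contain no cycle, so the path cannot return to $U(S)$ after leaving it. Hence at most one of its edges has exactly one endpoint in $U(S)$, and this edge determines $i$. □

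PROOF OF THEOREM 3.3. Let $\beta=3\alpha-2$. For a positive integer $t$, set

$$\rho=\lceil t^{2\beta}\rceil,\qquad(r_0,r_1,r_2,r_3)=(1,\ \rho,\ \rho^2t^2,\ \rho^3t^2),\qquad d_1=t,\qquad d_2=r_2.$$

Choose the largest $t$ with $r_3^\beta\le m$. Then $t\gtrsim m^{1/(6\beta^2+2\beta)}$, and $t\ge3$ for large $m$. With $\Lambda=\rho^{\beta+2}t^3$, we have

$$\max\big\{d_1r_3^\beta r_2^{1-\beta},\ r_2^\beta r_1^{1-\beta},\ d_2r_1^\beta\big\}\le\Lambda,\qquad r_3^\alpha=\rho^{\beta+2}t^{2\alpha}\ge t\Lambda.\tag{8}$$

*The mechanism.* On input $S$, the mechanism $\mathcal A$ releases the following independent quantities:

- the vector $\mathbf 1_{U(S)}+\mathcal N(0,\sigma^2\mathbb I)\in\mathbb R^V$, where $\sigma^2=2\beta(m+1)/\tau$;
- a count $N_i\sim\mathrm{Poi}(\theta\,r_{\ell_i(S)})$ for each record $i$ of the domain.

By (1), the vector costs at most $\tau/2$ at order $\beta$. Note that $\psi_\beta(x,y)\le\beta\max(x,y)^\beta\min(x,y)^{1-\beta}$. By Lemma 3.3 and (8), the counts cost $\lesssim\theta(m\Lambda+r_3^\beta)\lesssim\theta m\Lambda$ on $m$-neighboring datasets. Hence $\mathcal A$ satisfies $(m,\beta,\tau)$-RGP for $\theta=c_1\tau/(m\Lambda)$, where $c_1\in(0,1]$ depends only on $\alpha$.

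Suppose that an $m$-sampler yields $(\alpha,\tau')$-RDP with $\tau'=\eta t\tau/m$. We derive a contradiction for a small enough $\eta\in(0,1)$ depending only on $\alpha$, which proves the theorem. Note that $\tau'\le1$. The implicit constants below do not depend on $\eta$.

*Step 1: the sampler rarely removes an edge at its own vertex.* Let $g_z=\mathbb E\,\mathbf 1_{U(S)}$ for $S\sim\mathrm{Sample}(D_z)$. In any unit direction, the released vector has variance at most $\sigma^2+m+1$. By Cauchy–Schwarz, $(\mathbb E_Ph-\mathbb E_Qh)^2\le\chi_2(P\|Q)\,\mathrm{Var}_Q(h)$ for any statistic $h$. Since $\alpha\ge2$, codewords $z,z'$ that differ in one bit satisfy

$$\|g_z-g_{z'}\|_2^2\le(e^{\tau'}-1)(\sigma^2+m+1)\lesssim\eta t.$$

Let $\bar g_v$ be the average of $g_z$ over $\mathcal Z_v$. By convexity, $\|\bar g_x-\bar g_y\|_2^2\lesssim\eta t$ for every edge $xy$.

Fix $u\in V$ and put $\varphi(v)=\bar g_v(u)$. This function vanishes at distance greater than $m$ from $u$. From a neighbor $v$ of $u$, take a uniformly random non-backtracking path of $m$ steps away from $u$, and let $\pi(e)$ be the probability that it uses $e$. At step $j$, each edge has probability at most $2^{1-j}/(\deg v-1)$. Hence $\sum_e\pi(e)^2\le3/\deg v$.

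The path ends at a zero of $\varphi$. Telescoping along it and applying Cauchy–Schwarz gives

$$\deg(v)\,\varphi(v)^2\le3\sum_{xy:\ \pi(xy)>0}(\varphi(x)-\varphi(y))^2.$$

By the girth bound, different neighbors $v$ of $u$ use disjoint sets of edges. Summing over $v$ and then over $u$, we obtain

$$\sum_{xy\in E}\big[d_1\,\bar g_x(y)^2+d_2\,\bar g_y(x)^2\big]\le3\sum_{xy\in E}\|\bar g_x-\bar g_y\|_2^2\lesssim\eta t\,|E|.$$

Now choose an edge $e=xy$ and a codeword $z\in\mathcal Z_x$ uniformly, and let $z'\in\mathcal Z_y$ be obtained by flipping $z_e$. For small $\eta$, the last inequality implies

$$\mathbb E\,g_z(y)\le1/8,\qquad\mathbb E\,g_{z'}(x)\le1/\rho.\tag{9}$$

*Step 2: one record moves by three levels.* Let $i=(e,z_e)$. If $S\sim\mathrm{Sample}(D_z)$ and $y\notin U(S)$, then $e\notin I(S)$. In that case $i\in S\subseteq\hat S$, and $\ell_i(S)=3$.

Similarly, if $S'\sim\mathrm{Sample}(D_{z'})$ and $x\notin U(S')$, then $\ell_i(S')=0$. If $x\in U(S')$, the level is $1$ or $2$. It is $2$ only if $e$ lies on the path along which $\hat S'$ differs from $D_{z'}$. That path starts at $y$, so it contains at most one edge at $y$. Given $z'$ and $S'$, the edge $e$ is uniform among the $d_2$ edges at $y$. With (9), this gives

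$$\mathbb E\,r_{\ell_i(S')}\le1+r_1/\rho+r_2/d_2=3.$$

By Markov's inequality, we can fix $(e,z)$ so that $g_z(y)\le1/2$ and $\mathbb E_{S'}\,r_{\ell_i(S')}\le6$. Since $\theta r_3\le1$, the event $\{N_i\ge1\}$ has probability $P\ge\theta r_3/4$ under $\mathcal M(D_z)$. It has probability $Q\le6\theta$ under $\mathcal M(D_{z'})$.

For large $m$, we have $(P/Q)^{\alpha-1}\ge2\alpha$. Post-processing and (8) then give

$$\chi_\alpha\big(\mathcal M(D_z)\|\mathcal M(D_{z'})\big)\ge\psi_\alpha(P,Q)\ge\tfrac12P^\alpha Q^{1-\alpha}\gtrsim\theta r_3^\alpha\gtrsim t\tau/m.$$

The left side is at most $e^{(\alpha-1)\tau'}-1\lesssim\eta t\tau/m$, which is a contradiction for small $\eta$. □

The next theorem completes the table in Section 1.

**Theorem 3.4** (Below the threshold). *Let $\alpha\ge2$ and $m\ge2$.*

1. *For all $0<\tau'<\tau$, there is an $(m,\alpha,\tau)$-RGP mechanism for which no $m$-sampler yields $(\alpha,\tau')$-RDP.*
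2. *If $\alpha<\beta<3\alpha-1$ and $\tau\le1$, every $(m,\beta,\tau)$-RGP mechanism has an $m$-sampler that yields $(\alpha,\tau')$-RDP with $\tau'\lesssim\tau m^{-3(\beta-\alpha)/(2\beta-1)}$.*

PROOF. See Appendix A.2. □

## 4 APPLICATIONS

Theorem 3.1 is useful when a group can change the output little more than a single record can. This section gives closed-form bounds for such mechanisms.

### 4.1 Subsampled Gaussian Mechanism

Let $f$ be a vector-valued statistic with $\|f(D)-f(D')\|_2\le C$ for all $m$-neighboring datasets, and let $\mathcal A(D)=f(D)+\mathcal N(0,C^2\sigma^2\mathbb I)$. One example is a gradient that does not decompose over records and is clipped as a whole. By (1), $\mathcal A$ satisfies $(m,4\alpha,2\alpha/\sigma^2)$-RGP, so Theorem 3.1 gives the following.

**Theorem 4.1.** *For $\alpha>1$ and $1\le k\le m$, some $m$-sampler makes $\mathcal A\circ\mathrm{Sample}$ satisfy $(k,\alpha,\tau')$-RGP with*

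$$\tau'=\frac1{\alpha-1}\log\left(1+\frac{\exp\big(2\alpha(4\alpha-1)/\sigma^2\big)-1}{\lfloor m/k\rfloor}\right).$$

For $k=1$, $\alpha\ge2$, and $\sigma\ge3\alpha$, this is at most $28\alpha/(m\sigma^2)$, compared with $\alpha/(2\sigma^2)$ without sampling. When many such releases are composed, the required noise therefore falls by a factor of $\Theta(\sqrt m)$. There is no gain for a sum of individually clipped vectors, since $C$ then grows linearly with $m$.

### 4.2 Subsampled Laplace Mechanism and Randomized Response

Suppose that the output densities of $\mathcal A$ on $m$-neighboring datasets differ by a factor of at most $e^\epsilon$. This covers the Laplace mechanism calibrated to group sensitivity, and randomized response on any function of the dataset. Such a mechanism satisfies $(m,\beta,\beta\epsilon^2/2)$-RGP for every $\beta>1$ [6]. Hence Theorem 4.1 holds for it with $1/\sigma$ replaced by $\epsilon$.

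The Poisson bound for randomized response tends to the unamplified loss as $qk$ grows [8, Theorem 4.5 and Lemma 4.5]. Here, for fixed $\alpha$ and $\epsilon\le1$, the loss is $O(\epsilon^2k/m)$ for any given $k\le m$.

## 5 RELATED WORK

Rényi amplification by uniform and Poisson sampling is analyzed in [19, 21], and its group version in [8, 14]. In these works, the sampler is fixed independently of the mechanism, so Theorem 3.2(2) applies. Data-dependent sampling is used for gradient methods in [20], and it can also weaken privacy [5]. The cost in utility of sampling and suppression is studied in [11].

The closest results concern stability. Soloff, Barber, and Willett [15, 16] show that bagging any algorithm with bounded Hilbert-valued output, while omitting $m$ records, gives squared sensitivity $O(1/m)$ *on average* over the deleted record. They also show that ordinary bagging has no such worst-case guarantee [15]. Theorem 3.1 attains this rate for every pair of neighbors and in Rényi divergence. The threshold in the order has no counterpart in their setting.

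Privacy wrappers [1, 9, 17] evaluate a black-box function on subsets of the data and process the results by a private algorithm of their own. The extension theorem for pure DP [4] likewise builds new output distributions. In our setting, the only permitted change is to withhold records from the given mechanism.

Several of our tools come from metric geometry. The duality between worst-case Lipschitz bounds and reversible Markov chains is due to Ball [3], and Mendel and Naor [10] combine it with martingale inequalities. Forward and backward martingales for such chains are used in [13], following Lyons and Zheng. The second-moment step in Lemma 3.2 is the classical argument of Garsia and Neveu. The codewords in Section 3.4 form the $\mathbb Z_2$-homology cover of $\Gamma$, whose embedding in the Hamming cube appears in [2].

## 6 CONCLUSION

A group guarantee can be divided among individuals by discarding only $m$ records. The optimal gain is a factor of $\Theta(m)$, and for integer orders it is available exactly when $\beta\ge3\alpha-1$.

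For real orders, we locate the threshold only within $[3\alpha-2,3\alpha-1]$, and the exact exponent of $m$ below it remains open. Our lower bounds on the order use replacement of a record, so the threshold might differ if only insertions and deletions need protection. Finally, our sampler solves a convex program that is exponentially large even for a finite record domain. Efficient samplers for structured mechanisms would be needed for practical use.

## A PROOFS

### A.1 Proof of Theorem 3.2

Let $Q=\mathcal N(0,\sigma^2\mathbb I)$, and let $P$ be the law of this noise plus an independent bounded vector with mean $\mu$. We first show that

$$D_\alpha(P\|Q)\ge\alpha\|\mu\|_2^2/(2\sigma^2).\tag{10}$$

Put $\nu=\|\mu\|_2^2/\sigma^2$ and $h(y)=\exp\big((\alpha-1)\langle\mu,y\rangle/\sigma^2\big)$. Jensen's inequality gives $\log\mathbb E_Ph\ge(\alpha-1)\nu+(\alpha-1)^2\nu/2$. Hölder's inequality gives

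$$\log\mathbb E_Ph\le\frac{\alpha-1}\alpha\Big(D_\alpha(P\|Q)+\log\mathbb E_Qh^{\alpha/(\alpha-1)}\Big)=\frac{\alpha-1}\alpha\Big(D_\alpha(P\|Q)+\frac{\alpha^2\nu}2\Big).$$

Comparing the two bounds proves (10).

For part 1, take a domain $D$ of $2m$ records, and let $\mathcal A(S)=\mathbf 1_S+\mathcal N(0,\sigma^2\mathbb I)$ with $\sigma^2=\beta m/\tau$. By (1), this satisfies $(m,\beta,\tau)$-RGP. On input $D$, the $k$ records that the sampler is most likely to keep have average inclusion probability at least $1/2$. Remove them to obtain $D'$, and apply (10) to their coordinates, where $\|\mu\|_2^2\ge k/4$.

For part 2, let $i\in D$ be the record in question, and let $\mathcal A(S)=\mathbf 1\{i\in S\}+\mathcal N(0,\beta/(2\tau))$. Apply (10) to $D$ and $D\setminus\{i\}$, where $\mu=q$. □

### A.2 Proof of Theorem 3.4

*Part 1.* Choose $\lambda$ and then $h>1$ such that

$$(\alpha-1)\tau'<\lambda<\lambda(1+mh^{1-\alpha})<(\alpha-1)\tau.$$

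Use the datasets of Section 3.4 with $d_1=d_2=d$. Let $K>h^2$ and $\theta=\lambda K^{-\alpha}$. The mechanism releases independent Poisson counts, one for each record of the domain. The mean is

- $\theta K$ at level $3$, and $\theta$ at level $0$;
- $\theta h$ if both endpoints of the record's edge lie in $U(S)$;
- $\theta\sqrt K$ otherwise.

For $m$-neighboring $S,S'$, the quantity $(\alpha-1)D_\alpha(\mathcal A(S)\|\mathcal A(S'))$ is the sum of $\psi_\alpha$ over the pairs of means. By Lemma 3.3, the pair $(\theta K,\theta)$ occurs at most once, and it contributes at most $\lambda$. The pair $(\theta K,\theta h)$ occurs at most $m$ times, because $U(S')$ spans at most $m$ edges. Each occurrence contributes at most $\lambda h^{1-\alpha}$. Every other pair contributes $o(1)$ as $K\to\infty$. Thus, for fixed $d$ and large $K$, the mechanism satisfies $(m,\alpha,\tau)$-RGP.

Fix any $m$-sampler, and draw $e=xy$, $z$, and $z'$ as in the proof of Theorem 3.3. Since $|U(S)|\le m+1$, the mean of $g_z(y)+g_{z'}(x)$ is at most $\eta:=2m/d$. Fix a choice for which this sum is at most $\eta$.

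The count of the record $(e,z_e)$ equals $j$ with probability at least $(1-\eta)e^{-\theta K}(\theta K)^j/j!$ under $\mathcal M(D_z)$. Under $\mathcal M(D_{z'})$, this probability is at most $(1+\eta h^j)\theta^j/j!$. Hence

$$1+\chi_\alpha\big(\mathcal M(D_z)\|\mathcal M(D_{z'})\big)\ge(1-\eta)^\alpha e^{-\alpha\theta K}\sum_{j\ge0}(1+\eta h^j)^{1-\alpha}\frac{\lambda^j}{j!}.$$

Taking $d$ large and then $K$ large makes the right side arbitrarily close to $e^\lambda$, which exceeds $e^{(\alpha-1)\tau'}$.

*Part 2.* Let $\alpha_0=(\beta+1)/3\in(1,\alpha)$. Apply Theorem 3.1 at order $\alpha_0$, with $k=1$ and with $m-1$ in place of $m$. For adjacent $D,D'$, the resulting outputs satisfy $\chi_{\alpha_0}\lesssim\tau/m$. Any two samples drawn from $D$ and $D'$ are $m$-neighboring, so joint convexity also gives $\chi_\beta\lesssim\tau$.

By Taylor's formula, $\psi_r(x,1)=r(r-1)\int_1^x(x-s)s^{r-2}\,ds$. Hölder's inequality therefore shows that $\chi_r/(r(r-1))$ is log-convex in $r$. Write $\alpha=\vartheta\alpha_0+(1-\vartheta)\beta$, so that $\vartheta=3(\beta-\alpha)/(2\beta-1)$. Then

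$$(\alpha-1)D_\alpha\le\chi_\alpha\lesssim\chi_{\alpha_0}^{\vartheta}\,\chi_\beta^{1-\vartheta}\lesssim\tau m^{-\vartheta}.\qquad□$$
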